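\documentclass[prb,onecolumn,notitlepage]{revtex4}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\Tr}{\operatorname{Tr}}
\begin{document}

\title{Exact zero-energy Lyapunov spectra of two chiral honeycomb models from replica partition functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For two random hopping models on the honeycomb lattice, we determine the zero-energy Lyapunov exponents on a cylinder of arbitrary circumference $M$. In a two-orbital model with Haar unitary bonds, the sum of the $k$ largest exponents is given by the logarithmic derivative of a zero-dimensional fermionic replica partition function. The phase diagram follows in closed form. It contains an open region where the localization length of the cylinder is at least of order $M$. In the Gaussian orbital model at $\beta=1,2,4$, with the number of orbitals sent to infinity at fixed $M$ and $k$, the same sum is given by a bosonic $k$-replica partition function. For $\beta=1$ and even $k$ this is a Pfaff--KP $\tau$ function. In this limit the localization length diverges with $M$ exactly when the coupling is at least $(2/\beta)e^{\psi(\beta/4)}$. No continuation in the replica number is used.
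\end{abstract}
\maketitle

{\it Introduction.}---Nonlinear replica $\sigma$ models were devised to describe the Anderson transition \cite{W}. Their exact treatment has advanced furthest in zero dimensions, where there is no such transition. At $\beta=2$ the zero-dimensional replica partition functions are Painlev\'e $\tau$ functions and form a Toda lattice \cite{K,SV}. Vidal and Kanzieper \cite{VK} found the corresponding Pfaff--KP structure at $\beta=1$. They ended with two problems: to extend exact replica theory to more realistic systems, and to relate it to the replica Bethe ansatz for directed polymers. We address both in two dimensions.

The chiral classes are a natural place to do so. Gade and Wegner \cite{GW} predicted that a planar bipartite hopping model can stay delocalized at zero energy. Strong dimerization localizes it, and the resulting transition has been studied numerically and by renormalization \cite{MDH,BoC,KOPM}. The standard diagnostic is the Lyapunov spectrum of a cylinder as its circumference grows \cite{MK}. Complete spectra are known when the disorder mixes all channels isotropically \cite{N,BMSA,G}, but such models have no transverse geometry. In two dimensions, certain averages at the spin quantum Hall transition are known exactly through percolation \cite{GLR}. We know of no earlier exact Lyapunov spectrum, at every circumference, for a planar model with an Anderson transition.

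Directed polymers have been connected to such lattices before. Kotowski and Vir\'ag \cite{KV} built a honeycomb operator whose inverse consists of log-gamma polymer partition functions; see also Ref.~\cite{BCD}. Directed waves in a random unitary network were studied in Ref.~\cite{SKR}. In our models, the intensity of a single solution evolves as the Beta random walk \cite{BaC}, or in a limit as the log-gamma polymer \cite{S}. A single solution, however, gives only the largest exponent. Once that exponent is positive, localization is decided by the interior of the spectrum.

Below we follow $k$ solutions at once. The law of the subspace they span has an explicit stationary density, and its normalization is a replica partition function. The replica index $k$ counts Lyapunov exponents and remains an integer. The words ``localized'' and ``delocalized'' will always refer to the localization length of cylinders at zero energy.

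\medskip
{\it Lyapunov spectra from replica partition functions.}---Let $\F=\mathbb R,\mathbb C,\mathbb H$ for $\beta=1,2,4$, and put $\kappa=\beta/2$. On functions $\Psi:\mathbb Z_M\times\mathbb Z\to\F^W$ define
\begin{equation}
(D\Psi)_{x,t}=A_{x,t}\Psi_{x,t}+B_{x,t}\Psi_{x,t-1}+C_{x,t}\Psi_{x-1,t-1},
\qquad H=\begin{pmatrix}0&D\\ D^*&0\end{pmatrix}.
\end{equation}
Thus $H$ is a nearest-neighbour Hamiltonian on a honeycomb cylinder with $W$ orbitals per site. We consider two choices of bonds.

In the {\it Haar model}, $\beta=2$ and $W=2$. The $A_{x,t}$ are independent and Haar distributed on $U(2)$, while
\[
B=\operatorname{diag}(b,0),\qquad C=\operatorname{diag}(0,c),\qquad 0<b<c,\qquad h=\log(c/b).
\]

In the {\it Gaussian model}, the chiral version of Wegner's orbital model, all entries of $A_{x,t}$, $\sqrt{W/g}\,B_{x,t}$ and $\sqrt{W/g}\,C_{x,t}$ are independent with density $\propto e^{-|z|^2}$ on $\F$. Here $g>0$.

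The equation $D\Psi=0$ reads $\Psi_t=T_t\Psi_{t-1}$, with independent identically distributed $T_t\in GL_{MW}(\F)$. The variables $\log\|T_t^{\pm1}\|$ are integrable. In the Gaussian case this holds because the relevant determinants are nonzero polynomials in Gaussian variables. Let $\gamma_1\ge\dots\ge\gamma_{MW}$ be the Lyapunov exponents, counted over $\F$. The equation $D^*\Psi=0$ is governed by $(T_t^*)^{-1}$ and has the opposite exponents. Set
\begin{equation}
\Lambda_k=\gamma_1+\dots+\gamma_k,\qquad \xi_M=1/\min_k|\gamma_k| .
\end{equation}
Then $\xi_M\in(0,\infty]$ is the localization length of the cylinder.

The fermionic partition function is
\begin{equation}\label{z}
z_k(\omega)=\int_{U(2M)/U(k)\times U(2M-k)}e^{\omega\Tr\Pi P}\,d\Pi .
\end{equation}
Here $\Pi$ is a uniformly distributed orthogonal projection of rank $k$ in $\mathbb C^{2M}$, and $P$ is a fixed one of rank $M$. The bosonic partition function, for $\alpha>0$, is
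\begin{equation}\label{tau}
\tau_k(\alpha)=\int_{\mathbb R^k}\prod_{j}|\Gamma(\alpha+i\lambda_j)|^{2M}\prod_{i<j}e^{-K(\lambda_i-\lambda_j)}\,d\lambda,
\qquad e^{-K(x)}=\left|\frac{\Gamma(\kappa+ix)}{\Gamma(ix)}\right|^2 .
\end{equation}
For $\beta=1,2,4$, the pair weight $e^{-K(x)}$ equals $x\tanh\pi x$, $x^2$ and $x^2(1+x^2)$. We shall see that $\tau_k$ is the partition function of a $\sigma$ model on a ring with target $GL_k(\F)/U_k(\F)$, the bosonic $k$-replica manifold of the chiral class.

We state the main result and its consequences first. Its proof occupies the last two sections before the conclusions.

\begin{theorem}\label{main}
Let $M\ge1$.

(a) In the Haar model, for $1\le k\le 2M$,
\begin{equation}\label{ferm}
\Lambda_k=k\log b+h\,\partial_\omega\log z_k(\omega)\big|_{\omega=2Mh}.
\end{equation}

(b) In the Gaussian model, for $\beta=1,2,4$ and each fixed $k\ge1$, the limit $\Lambda_k^\infty=\lim_{W\to\infty}\Lambda_k$ exists and
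\begin{equation}\label{bos}
2\Lambda_k^\infty=k\log(\kappa g)-\frac1{2M}\,\partial_\alpha\log\tau_k(\alpha)\big|_{\alpha=\beta/4}.
\end{equation}
\end{theorem}

These partition functions belong to the hierarchies known from zero dimensions. For $k=M$, Eq.~(\ref{z}) is the fermionic replica integral of the GUE at imaginary frequency. In general it is a Painlev\'e V $\tau$ function up to elementary factors \cite{K,FW}. At $\beta=2$, $\tau_k/k!$ is a Hankel determinant and hence a Toda $\tau$ function. At $\beta=1$ and even $k$, the Pfaffian identities of Schur and de Bruijn give
\begin{equation}
\frac{\tau_k}{k!}=\operatorname{Pf}[m_{ij}]_{0\le i,j<k},\qquad
m_{ij}=\iint x^iy^j\tanh\pi(y-x)\,w(x)w(y)\,dx\,dy,
\end{equation}
where $w(x)=|\Gamma(\alpha+ix)|^{2M}$. If $w$ is multiplied by $\exp\sum_l t_lx^l$ with formal times $t_l$, then $\partial_{t_l}m_{ij}=m_{i+l,j}+m_{i,j+l}$. This is the relation that makes the Pfaffians $\tau$ functions of the Pfaff--KP hierarchy \cite{AvM}, the hierarchy used in Ref.~\cite{VK}.

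\begin{theorem}[Haar model]\label{haar}
Fix $b$ and $c$, and put
\[
\eta=|\log bc|,\qquad y_+=\sqrt{1+h^2}-1,\qquad y_-=\sqrt{\max(h^2-2h,0)} .
\]
The exponents satisfy $\gamma_{2M+1-k}=\log bc-\gamma_k$. For each $\delta>0$, uniformly in $1\le k\le(1-\delta)M$, we have $2\gamma_k=\log bc+y+O(1/M)$, where $y\in(y_-,y_+]$ is the unique solution of
\begin{equation}\label{curve}
1-\frac kM=y\left[\frac{2h^2}{(h^2-y^2)^2}-\frac12\right].
\end{equation}
Moreover,
\begin{equation}\label{phase}
\lim_{M\to\infty}2/\xi_M=\operatorname{dist}\big(\eta,[y_-,y_+]\big).
\end{equation}
If $y_-<\eta\le y_+$, then $\liminf_{M\to\infty}\xi_M/M>0$.
\end{theorem}

Thus the Haar model is delocalized exactly when $y_-\le\eta\le y_+$. There are two outer insulators, and a third one appears around $bc=1$ when $h>2$. In each insulator the localization length is inversely proportional to the distance in $\eta$ from the transition.

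These transitions are not closings of a spectral gap. If $\eta\le h$, then $b\le1\le c$, and some unit vector $v$ has $|(B+C)v|=1$. Choose a unitary $A$ with $Av=-(B+C)v$. The corresponding constant configuration has a constant zero mode. Almost surely it is approximated on arbitrarily large boxes of the plane, so $0$ lies in the spectrum of the planar operator. Since $y_+<h$, all transition lines are interior to this region.

For the Gaussian model, let $\gamma_k^\infty=\Lambda_k^\infty-\Lambda_{k-1}^\infty$ and $\xi_M^\infty=1/\inf_k|\gamma_k^\infty|$. Write $\psi=\Gamma'/\Gamma$.

\begin{theorem}[Gaussian model, $W\to\infty$ first]\label{gauss}
Let $g_c=(2/\beta)e^{\psi(\beta/4)}$. There is a continuous nonincreasing function $\gamma$ on $[0,\infty)$, with $\gamma(0)=\frac12\log(g/g_c)$ and $\gamma(\infty)=-\infty$, such that $\gamma_k^\infty\to\gamma(\rho)$ whenever $M\to\infty$ and $k/M\to\rho$. It is given by Eq.~(\ref{gamma}) below. As $M\to\infty$,
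\begin{equation}
\xi_M^\infty\to\frac{2}{\log(g_c/g)}\quad(g<g_c),\qquad
\frac{\xi_M^\infty}{M}\to\frac{8\psi'(\beta/4)}{|\psi''(\beta/4)|}\quad(g=g_c),\qquad
\xi_M^\infty\to\infty\quad(g>g_c).
\end{equation}
\end{theorem}

For real hopping, $g_c=\frac14e^{-\gamma_{\rm E}-\pi/2}$, where $\gamma_{\rm E}$ is Euler's constant.

\medskip
{\it Phase diagram of the Haar model.}---We deduce Theorem \ref{haar} from Eq.~(\ref{ferm}). Write $y_k=2\gamma_k-\log bc$. Replacing $\Pi$ and $P$ by their complements gives $z_{2M-k}(\omega)=e^{(M-k)\omega}z_k(\omega)$. Hence $y_{2M+1-k}=-y_k$, and in particular $y_M\ge0$.

{\it (i)}---Let $1\le k<M$, $a=M-k$ and $s=Mh$. Write the nonzero eigenvalues of $\Pi P\Pi$ as $(1+\lambda_j)/2$. They form a Jacobi ensemble, so Eq.~(\ref{ferm}) becomes
\begin{equation}\label{jac}
2\Lambda_k=k\log bc+h\langle X\rangle,\qquad X=\sum_j\lambda_j .
\end{equation}
The average is taken with density $\propto\prod_{i<j}(\lambda_i-\lambda_j)^2\prod_j(1-\lambda_j^2)^ae^{s\lambda_j}$ on $[-1,1]^k$.

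For $\zeta>1$, put $\sigma=\zeta^2-1$ and $R=\sum_j(\zeta+\lambda_j)^{-1}$. Integrate by parts with the vector field
\[
\frac{1-\lambda^2}{\zeta+\lambda}=\zeta-\lambda-\frac{\sigma}{\zeta+\lambda}
\]
in each variable. This gives
\[
s\langle X\rangle=\big\langle\sigma R^2-(s\sigma-2a\zeta)R\big\rangle-k^2-2ak+sk\zeta .
\]
With $\varepsilon=a/M$ and $p=s/2-a\zeta/\sigma$, completing the square yields
\begin{equation}\label{square}
s\langle X\rangle=M^2\left[h\sqrt{1+\sigma}-1-\frac{h^2\sigma}4-\frac{\varepsilon^2}{\sigma}\right]+\sigma\big\langle(R-p)^2\big\rangle .
\end{equation}
Let $\mathcal F(\varepsilon)$ be the maximum of the square bracket over $\sigma>0$. Then $s\langle X\rangle\ge M^2\mathcal F(\varepsilon)$.

{\it (ii)}---For an upper bound, choose $\zeta$ with $\langle R\rangle=p$. It exists because $\langle R\rangle-p$ is positive near $\zeta=1$ and tends to $-s/2$ at infinity. At this point $\langle R\rangle\le s/2$. Also $s/2=\langle R\rangle+a\zeta/\sigma\le M/(\zeta-1)$, so $\zeta\le1+2/h$.

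On the ordered chamber, the Hessian of minus the logarithm of the density dominates $\operatorname{diag}\big(a(1+\lambda_j)^{-2}\big)$, and hence $\operatorname{diag}\big(a(\zeta+\lambda_j)^{-2}\big)$. The Brascamp--Lieb inequality \cite{BL} bounds $\operatorname{Var}R$ by $\langle\nabla R\cdot\mathrm{Hess}^{-1}\nabla R\rangle$. Therefore
\[
\sigma\operatorname{Var}R\le\frac\sigma a\Big\langle\sum_j(\zeta+\lambda_j)^{-2}\Big\rangle
\le\frac{(\zeta+1)\langle R\rangle}{a}\le\frac{(1+h)M}{a}.
\]
Together with Eqs.~(\ref{jac}) and (\ref{square}), this proves
\begin{equation}\label{bound}
0\le2\Lambda_k-k\log bc-M\mathcal F(1-k/M)\le\frac{1+h}{M-k}.
\end{equation}
The bound also holds for $k=0$. In that case $M^2$ times the bracket equals $-\sigma p^2$, so $\mathcal F(1)=0$.

The bracket is strictly concave in $\sigma$ and has an interior maximum. Put $y=-\mathcal F'(\varepsilon)=2\varepsilon/\sigma$ at the maximizer. The critical point equation is $h^2-y^2=2h/\sqrt{1+\sigma}$, and eliminating $\sigma$ gives Eq.~(\ref{curve}). The right side of that equation has positive derivative on $(y_-,h)$. It equals $0$ at $y_-$ and $1$ at $y_+$. So $y$ is a smooth increasing function of $\varepsilon\in(0,1]$ with range $(y_-,y_+]$.

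Taking differences in Eq.~(\ref{bound}) gives the stated asymptotics of $\gamma_k$. In particular $y_1\to y_+$, and each fixed point of $(y_-,y_+]$ lies within $O(1/M)$ of some $y_k$.

{\it (iii)}---It remains to prove $\liminf y_M\ge y_-$ when $h>2$, which excludes isolated exponents in the central gap. Write the eigenvalues of $\Pi P\Pi$ as $1-x_j/\omega$. For $k=M-a$,
\[
z_k(\omega)\propto e^{k\omega}\omega^{a^2-M^2}\int_{[0,\omega]^k}\prod_{i<j}(x_i-x_j)^2\prod_jx_j^a(\omega-x_j)^ae^{-x_j}\,dx .
\]
For $a=0$ the integral increases with $\omega$. For $a=1$ differentiation produces no boundary term. By Heine's formula, the logarithmic derivative of the integral is then $\sum_j(\omega-r_j)^{-1}$, where the $r_j$ are the zeros of the orthogonal polynomial of degree $M-1$ for the weight $xe^{-x}$ on $[0,\omega]$.

Multiplying a weight by a decreasing function moves each zero to the left (Markov's theorem \cite{Sz}; approximate the cutoff by smooth positive functions). Thus $r_j\le l_j$, where the $l_j$ are the ordered zeros of the Laguerre polynomial $L_{M-1}^{(1)}$. These lie in $(0,4M)$, and the $l_j/M$ have the Marchenko--Pastur limit law on $[0,4]$. At $\omega=2Mh>4M$ we obtain
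\[
\gamma_M\ge\log b+h\Big(1-\frac1\omega-\sum_j\frac1{\omega-l_j}\Big)
\longrightarrow\log b+\frac h2\Big(1+\sqrt{1-2/h}\Big)=\frac{\log bc+y_-}2 .
\]
The set $\{y_k\}$ therefore converges to $[-y_+,-y_-]\cup[y_-,y_+]$ in the Hausdorff distance. Since $2/\xi_M=\min_k|y_k+\log bc|$, Theorem \ref{haar} follows. \qed

\medskip
{\it Phase diagram of the Gaussian model.}---We deduce Theorem \ref{gauss} from Eq.~(\ref{bos}). Put $\alpha=\beta/4$, $V(x)=-2\log|\Gamma(\alpha+ix)|$ and $f(x)=\operatorname{Re}\psi(\alpha+ix)$. Then
\begin{equation}\label{gas}
2\Lambda_k^\infty=k\log(\kappa g)-\Big\langle\sum_jf(\lambda_j)\Big\rangle,
\end{equation}
where the average is taken in the gas (\ref{tau}). At infinity, $V\sim\pi|x|$ and $f\sim\log|x|$. The product formula for $\Gamma$ gives
\begin{equation}\label{Vf}
xV'(x)=\sum_{n\ge0}\frac{2x^2}{(n+\alpha)^2+x^2},\qquad 0\le f(x)-f(0)\le\frac{xV'(x)}{2\alpha}.
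\end{equation}
The kernel $K$ is even and strictly convex on $(0,\infty)$, and $1\le-xK'(x)\le4$.

Let $\mathcal E(\mu,\nu)=\iint K(x-x')\,d\mu\,d\nu$ and $\mathcal E(\mu)=\mathcal E(\mu,\mu)$. If $\chi$ has zero mass and is a difference of compactly supported measures of finite energy, then
\[
\mathcal E(\chi)=\int_0^\infty m(p)\,|\hat\chi(p)|^2\,\frac{dp}p,\qquad m(p)=\frac{2(1-e^{-\kappa p})}{1-e^{-p}}\ge1 .
\]
Hence $\mathcal E(\chi)\ge0$. For $\chi$ supported in a fixed compact set, the Cauchy--Schwarz inequality also gives $|\int f\,d\chi|^2\le\mathrm{const}\cdot\mathcal E(\chi)$.

{\it (i)}---We use the following standard facts about log-gases \cite{LG}. They apply because $K(x)+2\log|x|$ is smooth and grows at most logarithmically. The functional $\int V\,d\mu+\frac12\mathcal E(\mu)$ has a unique minimizer $\mu_\rho$ among positive measures of mass $\rho>0$. It is even, compactly supported and weakly continuous in $\rho$. For some constant $\ell_\rho$, the function $u_\rho=V+K*\mu_\rho-\ell_\rho$ is nonpositive on the support, and nonnegative outside a set of zero capacity. Finally, $M^{-1}\sum_j\delta_{\lambda_j}\to\mu_\rho$ in probability when $k/M\to\rho$.

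Varying the gas and the minimizer by a dilation gives
\begin{equation}\label{virial}
M\Big\langle\sum_j\lambda_jV'(\lambda_j)\Big\rangle\le k+2k^2,\qquad
\tfrac12\rho^2\le\int xV'\,d\mu_\rho\le2\rho^2 .
\end{equation}
The first bound makes $f$ uniformly integrable. Thus $2\Lambda_k^\infty/M\to\rho\log(\kappa g)-\int f\,d\mu_\rho$. A gap in the limiting Lyapunov spectrum would be a corner of this function, and we now exclude corners.

{\it (ii)}---The support of $\mu_\rho$ is an interval $[-r(\rho),r(\rho)]$, and $u_\rho>0$ outside it.

For $\beta=2,4$ the potential $V$ is convex, so $u_\rho$ is strictly convex off the support. For $\beta=1$ we use the variable $\log x$, $x>0$. Here $-xK'(x)=1+2\pi x/\sinh2\pi x$ decreases. Thus $j(x)=-K'(x)/x$ decreases in $|x|$, and $K''\ge j$. For $x'\ge0$ with $x'\ne x$ it follows that
\[
(x\partial_x)^2\big[K(x-x')+K(x+x')\big]\ge xx'\big[j(x-x')-j(x+x')\big]\ge0 .
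\]
By Eq.~(\ref{Vf}), $u_\rho$ is then strictly convex in $\log x$ off the support.

On the closure of a gap, $u_\rho$ is continuous by monotone convergence. It is nonnegative inside the gap and nonpositive at its ends. Strict convexity therefore excludes bounded gaps in $(0,\infty)$, and it gives $u_\rho>0$ beyond $r(\rho)$. In a gap around the origin, $u_\rho$ would increase strictly with $|x|$, which is also impossible.

The function $r(\rho)$ is continuous. Weak continuity of $\mu_\rho$ makes it lower semicontinuous. Suppose that $\rho_n\to\rho$ and $r(\rho_n)>r(\rho)+\delta$. Then $u_{\rho_n}$ has mean zero both on $[r(\rho),r(\rho)+\delta]$ and on $[0,r(\rho)]$. The difference of the two means passes to the limit, contradicting the positivity of $u_\rho$ beyond $r(\rho)$.

{\it (iii)}---Let $\nu_r$ minimize $\mathcal E$ among probability measures on $[-r,r]$, and let $e(r)=\mathcal E(\nu_r)$. Convexity of $K$ excludes gaps in its support, and monotonicity of $K$ forces the support to reach $\pm r$. Hence $K*\nu_r=e(r)$ on $[-r,r]$ outside a set of zero capacity. Dilation gives
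\begin{equation}\label{er}
\log(r_+/r_-)\le e(r_-)-e(r_+)\le4\log(r_+/r_-)\qquad(r_-\le r_+).
\end{equation}

For $\rho'\ne\rho$ put $\chi=(\mu_{\rho'}-\mu_\rho)/(\rho'-\rho)$, a signed measure of mass one. Let $r_-\le r_+$ be the two support radii. We have $K*\chi=c_0+(u_{\rho'}-u_\rho)/(\rho'-\rho)$ for a constant $c_0$. Each $u$ is nonnegative and vanishes on its own interval, up to sets of zero capacity. Therefore $\mathcal E(\chi)\le c_0=\mathcal E(\chi,\nu_{r_-})$. Also $0\le\mathcal E(\chi-\nu_{r_+})=\mathcal E(\chi)-e(r_+)$. Combining these,
\[
\mathcal E(\chi-\nu_{r_-})\le e(r_-)-\mathcal E(\chi)\le e(r_-)-e(r_+)=\mathcal E(\nu_{r_-}-\nu_{r_+}).
\]
The right side tends to zero as $\rho'\to\rho$. So $\int f\,d\mu_\rho$ is continuously differentiable, with derivative $\int f\,d\nu_{r(\rho)}$.

The sequence $\Lambda_k^\infty$ is concave in $k$, because Lyapunov exponents are ordered. Slopes of concave functions converge wherever the limit is differentiable. Hence, for $k/M\to\rho>0$,
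\begin{equation}\label{gamma}
\gamma_k^\infty\to\gamma(\rho)=\frac12\log(\kappa g)-\frac12\int\operatorname{Re}\psi(\beta/4+ix)\,d\nu_{r(\rho)}(x).
\end{equation}

{\it (iv)}---By Eqs.~(\ref{Vf}) and (\ref{virial}), $\int f\,d\mu_\rho=\rho f(0)+O(\rho^2)$. Concavity then gives $\gamma(0+)=\frac12\log(g/g_c)$. Equation (\ref{gas}) gives $\gamma_1^\infty\le\frac12\log(g/g_c)$, so the convergence extends to $\rho=0$ by monotonicity.

As $\rho\to\infty$, Eq.~(\ref{virial}) forces $r(\rho)\to\infty$. Fix $L$, and let $\delta_r=\nu_r(|x|>L)$. For $r\ge1$, Eq.~(\ref{er}) gives
\[
e(1)-\log r\ge e(r)\ge-|K(2L)|-2\delta_r\big(4\log2r+|K(1)|\big).
\]
Thus $\liminf_{r\to\infty}\delta_r\ge1/8$ for every $L$, and $\gamma(\infty)=-\infty$.

If $g\ge g_c$, the continuous function $\gamma$ has a zero, so $\xi_M^\infty\to\infty$. If $g\le g_c$, all exponents are negative and $\xi_M^\infty=1/|\gamma_1^\infty|$. Laplace's method for $k=1$ gives
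\[
\gamma_1^\infty=\frac12\log\frac g{g_c}-\frac{|\psi''(\alpha)|}{8M\psi'(\alpha)}+o(1/M).
\]
This completes the proof of Theorem \ref{gauss}. \qed

\medskip
{\it The fermionic formula.}---Both parts of Theorem \ref{main} use one elementary fact. Let $\Psi_0$ be an orthonormal $k$-frame, independent of the disorder, whose span has a bounded density on the Grassmannian. Put $\Psi_t=T_t\cdots T_1\Psi_0$. Then
\begin{equation}\label{growth}
2\Lambda_k=\lim_{t\to\infty}t^{-1}\,\E\log\det\Psi_t^*\Psi_t .
\end{equation}
Indeed, let $s_1,\dots,s_k$ be the largest singular values of $T_t\cdots T_1$, and let $Q$ project on the corresponding right singular vectors. The ratio $\det\Psi_t^*\Psi_t/(s_1\cdots s_k)^2$ lies between $\det\Psi_0^*Q\Psi_0$ and $1$. The mean of $\log\det\Psi_0^*Q\Psi_0$ is bounded uniformly in $Q$.

We prove Eq.~(\ref{ferm}) in three steps.

{\it (i)}---First we remove $b$ and $c$ by a change of gauge. Extend the $2\times k$ matrices $\Psi_{x,t}$ periodically to $x\in\mathbb Z$. Denote the two rows of $b^{-t}e^{-hx}\Psi_{x,t}$ by $\phi_{2x-1}$ and $\phi_{2x}$. With $N=2M$ and $\omega=2Mh$, they satisfy $\phi_{i+N}=e^{-\omega/2}\phi_i$. One step in $t$ becomes
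\begin{equation}\label{step}
\begin{pmatrix}\phi'_{2x-1}\\ \phi'_{2x}\end{pmatrix}
=U_x\begin{pmatrix}\phi_{2x-2}\\ \phi_{2x-1}\end{pmatrix},
\end{equation}
where $U_1,\dots,U_M$ are independent Haar matrices and $U_{x+M}=U_x$.

Let $\Phi$ be the $N\times k$ matrix with rows $\phi_1,\dots,\phi_N$, and let $\Pi$ project on its range. Define the positive definite $k\times k$ matrices
\[
F_i=\sum_{j>i}\phi_j^*\phi_j .
\]
They satisfy $F_{i+N}=e^{-\omega}F_i$ and $(1-e^{-\omega})F_0=\Phi^*\Phi$. Since $U_x$ is unitary,
\begin{equation}\label{shift}
F'_{2x}=F_{2x-1}.
\end{equation}
Let $P_i$ project on the first $i$ coordinates, $0\le i\le N$. Then $F_i=F_0-\Phi^*P_i\Phi$, so
\begin{equation}\label{minor}
\det F_i/\det F_0=\det\big(1-(1-e^{-\omega})P_i\Pi P_i\big)=\Delta_i(e^{-\omega\Pi}).
\end{equation}
Here $\Delta_i$ is the leading principal minor of order $i$.

{\it (ii)}---Second, we show that the probability measure
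\begin{equation}\label{stat}
\pi(d\Pi)\propto\prod_{x=1}^M\Delta_{2x}(e^{-\omega\Pi})^{-2}\,d\Pi
\end{equation}
is stationary. Put $n(\Phi)=\prod_{x=1}^M(\det F_{2x})^{-2}$. Then $n(\Phi G)=|\det G|^{-2N}n(\Phi)$ for $G\in GL_k(\mathbb C)$. Any function with this homogeneity defines a measure on the Grassmannian, whose density is its value at an orthonormal frame. A map $T\in GL_N(\mathbb C)$ sends that measure to the one defined by $|\det T|^{-2k}n(T^{-1}\Phi)$. For the step (\ref{step}), $|\det T|$ is not random. It therefore suffices to show that $\E_U\,n(\Phi)\propto n(\Phi')$ when $\Phi'$ is held fixed.

Let $Y$ be the left side of Eq.~(\ref{step}), and let $v$ be the second column of $U_x$. Then $\phi_{2x-1}=v^*Y$. By Eq.~(\ref{shift}), $F_{2x-2}=F'_{2x}+Y^*vv^*Y$. With the $2\times2$ matrix $S=1+Y(F'_{2x})^{-1}Y^*$, we get
\[
\det F_{2x-2}=(v^*Sv)\det F'_{2x},\qquad \det F'_{2x-2}=\det S\,\det F'_{2x}.
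\]
The vector $v$ is uniform on the unit sphere of $\mathbb C^2$. If $S$ has eigenvalues $s_1,s_2$, then
\[
\E(v^*Sv)^{-2}=\int_0^1\frac{du}{(s_1u+s_2(1-u))^2}=\frac1{\det S}.
\]
Hence $\E(\det F_{2x-2})^{-2}=(\det F'_{2x-2}\det F'_{2x})^{-1}$. The factors for $x=1,\dots,M$ are independent. Multiplying them and using $F_{i+N}=e^{-\omega}F_i$ gives the required proportionality.

{\it (iii)}---Third, we compute the growth rate. The quantity $M^{-1}\sum_{x=1}^M\log\det F_{2x}$ differs from $\log\det\Phi^*\Phi$ by a bounded amount. By Eqs.~(\ref{shift}) and (\ref{minor}), it increases in one step by $\mathcal Y(\Pi)/M$, where
\[
\mathcal Y(\Pi)=\sum_{x=1}^M\log\frac{\Delta_{2x-1}}{\Delta_{2x}}(e^{-\omega\Pi}).
\]
The density of $\pi$ is bounded, so Eq.~(\ref{growth}) gives $2\Lambda_k=2k\log b+M^{-1}\E_\pi\mathcal Y$.

We now use the formula of Gelfand--Naimark and Harish-Chandra for the spherical functions of $GL_N(\mathbb C)$ \cite{He}. For Hermitian $X$ and $s\in\mathbb C^N$,
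\[
\int_{U(N)}\prod_{i=1}^N\Big[\frac{\Delta_i}{\Delta_{i-1}}(Ue^XU^*)\Big]^{s_i+i-\frac{N+1}2}dU
=c(X)\int_{U(N)}e^{\sum_is_i(UXU^*)_{ii}}\,dU,
\]
where $c(X)>0$ does not depend on $s$. Take $X=-\omega\Pi$, with $s_i=-u$ for even $i$ and $s_i=0$ for odd $i$. Since $\Delta_N=e^{-k\omega}$ is constant, we obtain
\[
\int e^{u\mathcal Y(\Pi)}\prod_{i=1}^N\Delta_i(e^{-\omega\Pi})^{-1}\,d\Pi=\mathrm{const}\cdot z_k(u\omega),
\]
with a constant independent of $u$. At $u=1$ the integrand is the density (\ref{stat}). The logarithmic derivative at $u=1$ therefore gives $\E_\pi\mathcal Y=\omega\,\partial_\omega\log z_k$. This proves Eq.~(\ref{ferm}). \qed

\medskip
{\it The bosonic formula.}---Let $\Omega=GL_k(\F)/U_k(\F)$ be the cone of positive definite $k\times k$ matrices. Its invariant measure $dZ$ is also invariant under inversion. The determinant of a Hermitian matrix is the product of its $k$ eigenvalues, and $\Tr$ is the real part of the trace. For $\theta>\kappa(k-1)$ and $S\in\Omega$ one has \cite{FK}
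\begin{equation}\label{Gam}
\int_\Omega(\det Y)^\theta e^{-\Tr SY}\,dY=\Gamma_\Omega(\theta)(\det S)^{-\theta},\qquad
\Gamma_\Omega(\theta)\propto\prod_{j=0}^{k-1}\Gamma(\theta-\kappa j).
\end{equation}
The normalized integrand with $S=1$ is the Wishart law with parameter $\theta$. We prove Eq.~(\ref{bos}) in four steps.

{\it (i)}---First we pass to the local Gram matrices $Z_x=\Psi_{x,t}^*\Psi_{x,t}$. Let $W\ge k$ and $S_x=Z_x+Z_{x-1}$. Given the past, $B\Psi_x+C\Psi_{x-1}$ has the law of $\sqrt{g/W}\,GS_x^{1/2}$, where $G$ is a standard Gaussian $W\times k$ matrix. Write $G=U(G^*G)^{1/2}$ with $U$ an isometry.

By unitary invariance, $U^*(AA^*)^{-1}U$ is independent of $G$ and is distributed as the upper $k\times k$ block of $(AA^*)^{-1}$. The inverse of that block is the Gram matrix of the first $k$ rows of $A$, projected on the $k$-dimensional complement of the other rows. It is therefore a Wishart matrix $Y$ with parameter $\kappa k$. So the Gram matrices form the Markov chain
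\begin{equation}\label{chain}
Z'_x=S_x^{1/2}X_xS_x^{1/2},\qquad X_x\overset{d}{=}\frac gW(G^*G)^{1/2}Y^{-1}(G^*G)^{1/2},
\end{equation}
with independent, unitarily invariant $X_x$.

As $W\to\infty$, $X_x$ converges in law to $\kappa gY^{-1}$. Moreover $\|\log X_x\|$ stays bounded in $L^2$, because $\Tr(G^*G/W)^{\pm1}$ has bounded mean for large $W$. The limiting chain is a periodic version of the inverse-Wishart polymer of Arista, Bisi and O'Connell \cite{ABO}.

{\it (ii)}---Second, we exchange the limits in $t$ and $W$. Let $\mathcal X$ be the set of tuples with $Z_x\ge0$ and $\sum_xZ_x>0$, modulo simultaneous congruence by $GL_k(\F)$. It is compact, since we can normalize $\sum_xZ_x=1$. By polar decomposition and the unitary invariance of $X_x$, Eq.~(\ref{chain}) defines a Feller chain on $\mathcal X$.

The increment $I=\log\det\sum_xZ'_x-\log\det\sum_xZ_x$ is continuous in $(Z,X)$, and
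\[
|I-k\log2|\le k\max_x\|\log X_x\| .
\]
Equation (\ref{growth}) and Ces\`aro averaging give $2\Lambda_k=\E_{\pi_W}I$ for some stationary law $\pi_W$. By step (i), the conditional mean of $I$ converges uniformly on $\mathcal X$ as $W\to\infty$. So does the transition operator applied to any continuous function. Hence every limit point of $\pi_W$ is stationary for the limiting chain.

The limiting chain has only one stationary law. Indeed, $\ker Z'_x=\ker Z_x\cap\ker Z_{x-1}$, so after $M$ steps every $Z_x$ is positive definite. From such a state the transition has a positive density on $\Omega^M$. All stationary laws are therefore mutually equivalent, which excludes two distinct ergodic ones. It follows that $2\Lambda_k$ converges to the stationary mean of $I$ in the limiting chain. The factor $\kappa g$ contributes $k\log(\kappa g)$ to that mean, and from now on we set it to one.

{\it (iii)}---Third, we construct the stationary law. The construction adapts to a ring the invariant weights of Barraquand and Ouyang \cite{BO}, which confirmed a prediction of Krajenbrink and Le Doussal. For $k=1$ see also Ref.~\cite{CGS}. When $k\ge2$, our parameter lies outside the range covered by the stationary random walks of Ref.~\cite{BO}, because their steps would not be normalizable. On a ring, square integrability will suffice.

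For $\alpha>0$ put $\theta=2\alpha+\kappa(k-1)$, and define
\begin{equation}\label{ring}
L(P,Q)=\Big(\frac{\det P}{\det Q}\Big)^{\theta/2}e^{-\Tr PQ^{-1}},\qquad
w_\alpha(Z,Z')=\prod_{x\in\mathbb Z_M}L(Z_x,Z'_x)\,L(Z_{x-1},Z'_x).
\end{equation}
This is the weight of a $\sigma$ model with target $\Omega$ on a ring of $2M$ sites. The value $\theta=\kappa k$ corresponds to $\alpha=\beta/4$ for every $k$.

By Eq.~(\ref{Gam}), the integral of $w_\alpha$ over $Z'$ is
\[
n_\alpha(Z)=\Gamma_\Omega(\theta)^M\prod_x\Big(\frac{\det Z_x}{\det(Z_x+Z_{x-1})}\Big)^\theta .
\]
At $\alpha=\beta/4$, the ratio $w_\alpha/n_\alpha$ is the transition density of the limiting chain. The integral of $w_\alpha$ over $Z$ is
\[
\Gamma_\Omega(\theta)^M\prod_x(\det Z'_x)^{-\theta}\det\big(Z_x'^{-1}+Z_{x+1}'^{-1}\big)^{-\theta}=n_\alpha(Z').
\]
Thus the two marginals coincide.

The weight is invariant under congruence, and we remove this symmetry by setting $Z_1=1$. Setting $Z'_1=1$ instead gives the same integral for every nonnegative invariant function. To see this, integrate out the other variables. What remains is an invariant function $q(Z_1,Z'_1)$, and $q(1,Q)=q(Q^{-1},1)$.

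Let $J(\alpha)$ be the integral of $w_\alpha$ with $Z_1=1$. Step (iv) shows that it is finite for all $\alpha>0$. Hence, at $\alpha=\beta/4$, the probability density $w_\alpha/J$ describes one step of the stationary chain on $\mathcal X$. Put
\[
\bar I=\frac1M\sum_x\log\frac{\det Z'_x}{\det Z_x}=-\frac1{2M}\,\partial_\alpha\log w_\alpha .
\]
Since $J$ is finite at nearby values of $\alpha$, the variable $\bar I$ has exponential moments, and $\E\bar I=-(2M)^{-1}\partial_\alpha\log J$.

Finally, $I-\bar I=d(Z')-d(Z)$, where $d(Z)=\log\det\sum_xZ_x-M^{-1}\sum_x\log\det Z_x$ is nonnegative and invariant. The difference is integrable, and its two terms have the same law. Replacing $d$ by $\min(d,n)$ and applying dominated convergence shows that its mean is zero. Therefore
\begin{equation}\label{J}
2\Lambda_k^\infty=k\log(\kappa g)-\frac1{2M}\,\partial_\alpha\log J(\alpha)\big|_{\alpha=\beta/4}.
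\end{equation}

{\it (iv)}---Fourth, we evaluate $J$ by harmonic analysis on $\Omega$. We need the following facts \cite{FK}. The spherical functions $\varphi_\lambda$, $\lambda\in\mathbb R^k$, are the $U_k(\F)$-averages of
\[
\prod_{j=1}^k(\Delta_j/\Delta_{j-1})^{i\lambda_j+\kappa(2j-k-1)/2},
\]
and $|\varphi_\lambda|\le\varphi_0$. The transform $\hat u(\lambda)=\int u\,\varphi_\lambda\,dZ$ of unitarily invariant functions turns convolution into multiplication. It is an isometry for the Plancherel measure, which is a constant multiple of $\prod_{i<j}e^{-K(\lambda_i-\lambda_j)}\,d\lambda$. For $u(Z)=(\det Z)^{\theta/2}e^{-\Tr Z}$ and $\alpha>0$, Gindikin's gamma integral converges absolutely and gives
\[
\hat u(\lambda)=\mathrm{const}\cdot\prod_j\Gamma(\alpha+i\lambda_j),
\]
with a constant independent of $\alpha$.

The kernel $L$ is convolution with $u$, and $J=(LL^{\mathsf T})^M(1,1)$. Thus $J$ is the squared $L^2$ norm of an alternating convolution of $M$ factors $u(Z)$ and $u(Z^{-1})$. Choose continuous, compactly supported, invariant functions $0\le u_n\uparrow u$. For each of them, Plancherel's theorem expresses the ring integral as the integral of $|\hat u_n|^{2M}$.

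The ring integrals increase to $J$. Since $\int u\,\varphi_0\,dZ<\infty$, the transforms $\hat u_n$ are uniformly bounded and converge uniformly to $\hat u$. Equation (\ref{Gam}) shows that $u\in L^2(\Omega)$, so they also converge in $L^2$ of the Plancherel measure. We may therefore pass to the limit:
\[
J(\alpha)=\mathrm{const}\cdot\tau_k(\alpha)<\infty,
\]
with a constant independent of $\alpha$. Equation (\ref{J}) now gives Eq.~(\ref{bos}), and Theorem \ref{main} is proved. \qed

\medskip
{\it Conclusions.}---Integrable replica partition functions determine the zero-energy Lyapunov spectra of two planar disordered systems. In the Haar model this holds with two orbitals per site, and it gives the whole phase diagram. In the Gaussian model it holds in all three chiral classes, with $W\to\infty$ taken before $M\to\infty$. We have not exchanged these two limits. We also make no claim about nonzero energies, spectral type or transport.

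The link with directed polymers sought in Ref.~\cite{VK} takes a concrete form here. By Eqs.~(\ref{chain}) and (\ref{ring}), a bosonic $k$-replica $\sigma$ model is the stationary state of a $k\times k$ matrix polymer. There is also a formal relation to the replica Bethe ansatz. The pair force in the gas (\ref{tau}) is
\[
-K'(x)=\frac1x+\pi\coth\pi x-2\operatorname{Im}\psi(\kappa+ix).
\]
Treat $\kappa$ as a free parameter and let it tend to infinity, with $M$ proportional to $\kappa$ and $k$ fixed. The last term disappears and the confining force becomes linear. The saddle-point equations then have the form of the zero-replica limit of Kardar's Bethe equations for noncrossing lines in a random medium \cite{Ka}. Turning this observation into a theorem about those lines remains open.

\end{document}
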